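\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bi}{\mathbf{i}}
\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\polylog}{polylog}

\title{Coded Load Balancing in Cache Networks\\ without Popularity Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a network of $n$ caching servers that must be filled before anything is known about the popularity of the files. Coding within files is known to give constant maximum load with $\Theta(\log n)$ chunks per request, if the placement follows the true popularity profile. We show that, for libraries up to a small power of $n$, coding across files removes the need for this knowledge.

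Let each server have room for $M$ of $K$ sufficiently long files, where $K\le Mn^{\delta}$ for a constant $0<\delta\le 1/337$. Let $n$ requests arrive at uniformly random servers of any connected network. For every fixed $\epsilon>0$, we give one placement and a stateless delivery rule under which each request contacts $\polylog n$ servers and the maximum load is at most $1+\epsilon$ with high probability, whichever files are requested. For $K=\lfloor Mn^\delta\rfloor$, every placement that codes the files separately and uses $\polylog n$ contacts has expected maximum load at least $n^{\delta-o(1)}$ under some profile. In the same regime, our communication cost, in the worst case over profiles, is optimal up to a constant factor on hypercubes and on random regular graphs of fixed degree. We do not obtain the optimal cost on grids.

The main ingredient is a new smooth locally decodable code. Like a Reed--Muller code, it has polynomial length and polylogarithmic locality, but its decoder downloads only $1+\epsilon$ times the size of the file it recovers.
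\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Load Balancing, Unknown Popularity, Locally Decodable Codes, Interference Alignment, Communication Cost.

\section{Introduction}

This section explains the problem and our results, reviews earlier work, and ends with an outline of the paper.

\subsection{Motivation and Paper Contributions}

A content delivery network fills its caches in advance and routes requests later. It is judged by the maximum load on a server and by the distance that the data travels \cite{Tradeoff}. Jafari Siavoshani, Parvaresh, Pourmiri, and Shariatpanahi \cite{Source} showed how coding can control both. They cut each file into $\Theta(\log n)$ chunks and cache random combinations of these chunks in proportion to the popularity of the file. On grids and several other topologies, this serves $n$ requests on $n$ servers with maximum load $O(1)$, and no server is ever asked for its current load.

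This guarantee needs the popularity profile to be known at placement time. Yet load balancing matters most when the forecast is wrong, as in a flash crowd for a file that was thought to be unpopular. There are two standard protections. With $K$ files and room for $M$ of them per server, one can stripe every file over $K/M$ servers, but then each request contacts all of them. One can instead encode the library with a Reed--Muller code. A request then contacts few servers, but it downloads many times the size of its file, so even the average load is unbounded.

We ask whether a single placement can give constant load for \emph{every} profile while each request contacts only polylogarithmically many servers. We show that it can when $K/M\le n^{1/337}$, and that the load can then be made almost perfect. Our contributions are as follows.

\begin{itemize}
\item For every fixed $\epsilon>0$, we encode $K$ files into $K^{O(1)}$ coded chunks. For each file, the chunks split into groups of size $\polylog K$. Every group determines that file and contains only $1+\epsilon$ times as many bits (Theorem~\ref{thm:code}). This is the main technical result.
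\item On any connected network with $K\le Mn^{1/337}$ and uniformly random request origins, this code gives maximum load $1+\epsilon$ with high probability, even if an adversary chooses the requested files (Theorem~\ref{thm:load}).
\item Coding across files is essential. If $K/M$ is a positive power of $n$, then coding within files with $\polylog n$ contacts has polynomial load under some profile (Theorem~\ref{thm:lower}).
\item A subcode recovers any one message block, with probability $2/3$, from a word with a small constant fraction of errors. It reads $1+\epsilon$ symbols per recovered symbol (Corollary~\ref{cor:errors}).
\end{itemize}

The results are asymptotic, and we have not optimized the constant $337$. They do not cover all the library sizes treated in \cite{Source}. The worst-case communication cost is order-optimal on hypercubes and random regular graphs (Corollary~\ref{cor:optimal}), but our bound for grids is polynomially larger than the optimum.

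\subsection{Related Works}

The placements in \cite{Source,Tradeoff} depend on the popularity profile. Coding across files to serve arbitrary demands goes back to batch codes \cite{IKOS}, and it is also studied through service rate regions \cite{SRR}. The observation that a smooth locally decodable code \cite{KT} spreads any demand over the servers is due to \cite{IKOS}, and our delivery rule uses it. The obstacle is the download overhead, that is, the ratio of downloaded bits to decoded bits. Reed--Muller codes of polynomial length have polylogarithmic locality, and their usual decoder has polylogarithmic overhead \cite{Yekhanin}. Codes with a constant number of queries can have constant overhead \cite{Efremenko}. However, all such constructions known to us, including the recent ones in \cite{PSM}, have superpolynomial length.

Several works study the overhead directly. Sun and Jafar \cite{SunJafar} determine its minimum for smooth codes of locality $\Delta$, and show that attaining this minimum exactly requires length $\Delta^K$. Fosli, Ishai, Kolobov, and Wootters \cite{FIKW} obtain private information retrieval with download rate close to one and sublinear query length. A code of polynomial length corresponds to the much stronger requirement of $O(\log K)$ query bits per server. Cramer, Xing, and Yuan \cite{CXY} decode many Reed--Muller coordinates together.

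Blocki and Zhang \cite{BZ1} call the overhead amortized locality. They bring it below two for the Hadamard code, which has exponential length. They also make it constant at constant rate, given a shared key or a resource-bounded channel, and in \cite{BZ2} they do so for relaxed decoders. A relaxed decoder may always read the same block, so it need not balance the load. To our knowledge, no earlier smooth code combines polynomial length and polylogarithmic locality with even a constant overhead. Our code does not have constant rate.

The construction draws on several known ideas. Adding codewords so that their interference falls into a common subspace is interference alignment, as in \cite{CSA}. Viewing polynomial codes over a subfield is central to lifted codes \cite{GKS} and to Reed--Solomon repair \cite{GW}. Reducing one point modulo many primes appears in \cite{KU}, and our backtracking search resembles the rewinding used in interactive coding \cite{Schulman}. The new steps are the alignment in Lemma~\ref{lem:base} and the rank bound in Lemma~\ref{lem:ideal}.

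\subsection{Paper Structure}

Section~\ref{sec:model} describes the model. Section~\ref{sec:network} presents the caching scheme, its analysis, and the lower bounds. Section~\ref{sec:code} constructs the code, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

\subsection{Notation}

Logarithms are to base two, $H(\cdot)$ is entropy in bits, and $[1:r]=\{1,\dots,r\}$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $n^{-\Omega(1)}$. In a graph $G$, we write $\dist_G$ for the shortest-path distance and $B_r(u)$ for the ball of radius $r$ around $u$. The space of polynomials in $\F_2[X]$ of degree less than $r$ is denoted by $P_r$. The space of functions from a set $T$ to a field $\F$ is denoted by $\F^T$.

\subsection{Problem Setting}

We use the model of \cite{Source}, except that no popularity profile is given to the designer. The $n$ servers are the vertices of a connected graph $G$. The library consists of independent uniform files $W_1,\dots,W_K$ of $F$ bits each. In the placement phase, server $u$ stores a function $Z_u$ of the library with $H(Z_u)\le MF$, where $M$ is a positive integer. A placement is \emph{file-wise} if $Z_u=(Z_{u,1},\dots,Z_{u,K})$ and each $Z_{u,k}$ is a function of $W_k$ alone. The placements of \cite{Source,Tradeoff} are file-wise.

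In the delivery phase, $n$ requests arrive at independent uniform origins $o_1,\dots,o_n$. A \emph{demand rule} assigns a file index to each request. It may depend on the placement functions and on all the origins, but not on the file contents or on the random choices made during delivery. Independent sampling from a profile $\mc{P}=\{p_1,\dots,p_K\}$ is one such rule.

\begin{definition}[Delivery Strategy]
For each request $j$, a delivery strategy selects messages $M_u^{(j)}$, each a function of $Z_u$, which together with $Z_{o_j}$ determine the requested file. The selection does not depend on the file contents. The \emph{fan-out} is the largest number of nonempty messages used for one request. The strategy is \emph{stateless} if the selection for a request depends only on its origin, its file index, and its own random bits.
\end{definition}

\begin{definition}[Communication Cost and Maximum Load]
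With the origins, demands, and selections fixed, let
\begin{align*}
C&\triangleq\frac{1}{nF}\sum_{u}\sum_{j=1}^n \dist_G(u,o_j)\,H\big(M_u^{(j)}\big),\\
L&\triangleq\frac1F\max_u\sum_{j=1}^n H\big(M_u^{(j)}\big).
\end{align*}
\end{definition}

\section{Popularity-Oblivious Load Balancing in General Networks}\label{sec:network}

We need a code in which every coded chunk is equally useful for every file, and in which little of the download is wasted.

\begin{definition}[Balanced Code]
A $(K,\ell,\ell^+,N)$ \emph{balanced code} over $\F$ is a linear map from $K$ messages $W_k\in\F^\ell$ to $N$ symbols of $\F$ with the following property. For each $k$, the $N$ positions are partitioned into \emph{groups} of size $\ell^+$, and $W_k$ is a linear function of the symbols in any one of these groups.
\end{definition}

A uniformly random group contains a given position with probability $\ell^+/N$, regardless of $k$. A balanced code is therefore a perfectly smooth locally decodable code with overhead $\ell^+/\ell$. The following theorem is proved in Section~\ref{sec:code}.

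\begin{thm}[Balanced Codes]\label{thm:code}
Fix $\epsilon\in(0,1/2)$. There is $c=O(\log(1/\epsilon))$ such that, for all sufficiently large $K$, there is a $(K,\ell,\ell^+,N)$ balanced code over the field of size $2^{6\lceil\log\log K\rceil}$ with
\begin{gather*}
\ell^+\le(1+\epsilon)\ell,\qquad \log^2K\le\ell\le(\log K)^c,\\
N\le K^{336}(\log K)^c .
\end{gather*}
\end{thm}

Now fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1/337]$, and suppose that $K\le Mn^\delta$. Divide the library into $M$ sublibraries of $\kappa=\lceil n^\delta\rceil$ files, adding zero files if necessary. Take the code of Theorem~\ref{thm:code} for $\kappa$ messages, with $\epsilon/3$ in place of $\epsilon$. Pad each file to a multiple of $\ell\log|\F|$ bits, cut it into $\ell$ chunks, and apply the code symbol by symbol. Each sublibrary yields $N$ coded chunks.

Let $\rho$ be the least radius such that every ball $B_\rho(u)$ contains at least $n^{337\delta}$ servers. Choose a maximal family of disjoint balls of radius $\rho$. By maximality, every server outside these balls is within distance $2\rho$ of one of their centers, and we attach it to such a ball. This partitions the servers into \emph{clusters} of size at least $n^{337\delta}$. Two servers of the same cluster are at distance at most $4\rho$ in $G$. The two phases are given in Algorithms~\ref{alg:place} and~\ref{alg:deliver}.

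\begin{algorithm}[H]
\caption{Cache content placement in a cluster $U$}
\label{alg:place}
\begin{algorithmic}[1]
\State Choose disjoint sets $U_1,\dots,U_N\subseteq U$ of size $\lfloor |U|/N\rfloor$
\For{$y=1:N$}
\State Store coded chunk $y$ of every sublibrary at each server of $U_y$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Delivery of a request that arrives in $U$}
\label{alg:deliver}
\begin{algorithmic}[1]
\State Choose a uniformly random group of the requested file
\For{each position $y$ of this group}
\State Fetch coded chunk $y$ of the file's sublibrary from a uniformly random server of $U_y$, along a shortest path
\EndFor
\State Decode the file
\end{algorithmic}
\end{algorithm}

\begin{thm}[Maximum Load for Every Demand]\label{thm:load}
Fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1/337]$. There is $c=O(\log(1/\epsilon))$ such that the following holds for all sufficiently large $n$. Let $G$ be connected, $K\le Mn^\delta$, and $F\ge(\log n)^c$. Then Algorithm~\ref{alg:place} respects the cache size, and Algorithm~\ref{alg:deliver} is stateless, always decodes, and has fan-out at most $(\log n)^c$. For every demand rule, $L\le1+\epsilon$ w.h.p., and
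\[
C\le(1+\epsilon)\min\{4\rho,\diam G\}.
\]
\end{thm}

\begin{proof}
Choose $c$ so that $\ell^+\log|\F|=o((\log n)^c)$. This gives the fan-out bound, and it shows that a chunk has $(1+o(1))F/\ell$ bits. A server stores at most $M$ chunks, which fit in its cache. We have $N\le n^{336\delta+o(1)}=o(|U|)$ for every cluster $U$, so the sets $U_y$ have size $(1-o(1))|U|/N$. Each request fetches a whole group and therefore decodes. It receives at most $(1+\epsilon)F$ bits, all from its own cluster, which proves the bound on $C$.

The number of requests that arrive in $U$ is binomial with mean $|U|\ge n^{337\delta}$. By a Chernoff bound and a union bound, w.h.p.\ it is at most $(1+o(1))|U|$ for all clusters at once. Fix origins with this property, and fix any demands.

Consider a server in some $U_y$. A request in $U$ takes at most one chunk from it, and does so with probability
\[
\frac{\ell^+}{N}\cdot\frac1{|U_y|}=(1+o(1))\frac{\ell^+}{|U|},
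\]
whichever file it asks for. These events are independent across requests. The number of chunks that the server sends has mean at most $(1+\epsilon/3+o(1))\ell$. It exceeds $(1+2\epsilon/3)\ell$ with probability $\exp(-\Omega(\epsilon^2\ell))$, and this is $n^{-\omega(1)}$ because $\ell\ge\delta^2\log^2n$. A union bound over the servers gives $L\le1+\epsilon$ w.h.p.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:place} fills only a fraction $O(1/\ell)$ of each cache. It can therefore be stored next to a popularity-based placement at a vanishing cost in memory.
\end{remark}

We next give lower bounds. They hold even for delivery strategies that know the profile and coordinate all requests.

\begin{thm}[Lower Bounds]\label{thm:lower}
Fix any placement.
\begin{enumerate}
\item Under the uniform profile, every strategy has $\Ex{L}\ge1-M/K$. If every ball of integer radius $r$ has at most $K/(2M)$ servers, it also has $\Ex{C}\ge(r+1)/2$.
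\item Suppose that the placement is file-wise and that $K\ge4(\Delta+1)M$. Then there is a file index $k$ such that, under any profile $\mc P$, every strategy with fan-out at most $\Delta$ has
\[
\Ex{L}\ge\frac{p_kK}{8(\Delta+1)M}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Write $Z_S$ for the contents of a set $S$ of servers. If request $j$ asks for $W_k$ and $o_j\in S$, then $Z_S$ and the messages from outside $S$ determine $W_k$. Hence
\begin{equation}\label{eq:cut}
\sum_{u\notin S}H\big(M_u^{(j)}\big)\ge F-I(W_k;Z_S).
\end{equation}
The files are independent, so $\sum_kI(W_k;Z_S)\le|S|MF$. For uniform $k$, the right side of \eqref{eq:cut} therefore has mean at least $(1-|S|M/K)F$. Taking $S=\{o_j\}$ bounds the average load, and hence $L$. Taking $S=B_r(o_j)$ bounds $C$.

For a file-wise placement, $\sum_kH(Z_{u,k})=H(Z_u)\le MF$. So some $k$ has $\sum_uH(Z_{u,k})\le nMF/K$. Let $A$ be the set of servers with $H(Z_{u,k})\ge F/(2\Delta+2)$. Then
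\[
|A|\le 2(\Delta+1)nM/K\le n/2 .
\]
Consider a request for $W_k$ with origin outside $A$. Let $S$ consist of its origin and the servers outside $A$ that it contacts. Then $I(W_k;Z_S)\le\sum_{u\in S}H(Z_{u,k})\le F/2$. By \eqref{eq:cut}, the request receives at least $F/2$ bits from $A$, and in particular $A$ is nonempty. The expected number of such requests is at least $np_k/2$. Thus $\Ex{L}\ge np_k/(4|A|)$, which gives the claim.
\end{proof}

\begin{cor}\label{cor:optimal}
In the setting of Theorem~\ref{thm:load}, let $K=\lfloor Mn^\delta\rfloor$.
\begin{enumerate}
\item Every scheme has $\Ex L\ge1-o(1)$ under some profile. Every file-wise scheme with fan-out $\polylog n$ has $\Ex L\ge n^{\delta-o(1)}$ under some profile.
\item Let $G$ be a hypercube, or a graph of bounded degree and diameter $O(\log n)$. Then Algorithm~\ref{alg:deliver} has $C=O(\log n)$ for all demands, and every scheme has $\Ex C=\Omega(\log n)$ under the uniform profile.
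\end{enumerate}
\end{cor}

\begin{proof}
The first part follows from Theorem~\ref{thm:lower}, with $p_k=1$ in the file-wise case. The graphs in the second part have diameter $O(\log n)$. For a small enough constant $\eta>0$, their balls of radius $\lfloor\eta\log n\rfloor$ have at most $n^{\delta/2}$ vertices. Now apply Theorems~\ref{thm:load} and~\ref{thm:lower}.
\end{proof}

Random regular graphs of fixed degree at least three have diameter $O(\log n)$ with probability tending to one \cite{BF}, so the second part applies to them.

\section{Construction of Balanced Codes}\label{sec:code}

We first describe the idea. On a line, a Reed--Muller codeword is a polynomial of degree $d$ in the line parameter $\lambda$. One can arrange that its leading coefficient is the wanted symbol. The other $d$ coefficients are interference, and they cause the overhead.

We add many Reed--Muller codewords, each of which sees the same group of positions through a different $\F_2$-linear parameter $\lambda$. In characteristic two, the Boolean degree of $\lambda^j$ is at most the number of ones in the binary expansion of $j$. If $d$ has only ones in its expansion, the interference from \emph{all} the codewords falls below the degree of the wanted terms. When that degree is at most a third of the number of variables, monomials of top degree outnumber all the lower ones. It then remains to show that the wanted terms, after suitable multiplications, span most of the top degree. This is the hard step, because polynomial length leaves room for only $O(\log d)$ Boolean variables.

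Throughout this section, $a\ge32$ and $1\le m\le2^a$ are integers, $\F$ is the field of size $2^{6a}$, and
\[
T\triangleq(P_{3a})^{28},\quad \mc V\triangleq(P_a)^m,\quad \mc X\triangleq\big((P_{4a})^{28}\big)^m .
\]
Thus $T$ has dimension $h\triangleq84a$ over $\F_2$. With $Q\triangleq|\mc V|=2^{am}$, we have $|\mc X|=Q^{112}$. For a \emph{label} $v\in\mc V$ and $\tau\in T$, polynomial multiplication defines $v\tau\triangleq(v_1\tau,\dots,v_m\tau)\in\mc X$.

\subsection{The Code and Its Decoder}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $s=O(\log(1/\epsilon))$ be a multiple of three with $\exp(-2s/225)\le\epsilon/2$. Put
\[
a=\lceil\log\log K\rceil,\qquad m=\Big\lceil\frac{3\log K}{as}\Big\rceil .
\]
For large $K$ we have $a\ge32$, $m\le2^a$, $s\le Q$, and $K\le Q^{s/3}\le 2^{as/3}K$.

We use Lemma~\ref{lem:base}, which is stated after this proof. It supplies linearly independent functions $g_1,\dots,g_\nu\in\F^T$, where $\nu\ge4^a/2$, and an integer $\sigma$ with $2\nu/5\le\sigma\le\nu$. Let $\mc N$ be the span of $g_{\sigma+1},\dots,g_\nu$. For $v\in\mc V$ and $i\le\sigma$, the lemma also supplies $\Phi_{v,i}:T\times\mc X\to\F$ such that, as functions of $\tau$,
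\begin{equation}\label{eq:base}
\Phi_{v,i}(\tau,z+v'\tau)\in
\begin{cases}
g_i+\mc N,&v'=v,\\
\mc N,&v'\ne v,
\end{cases}
\end{equation}
for all $z\in\mc X$ and $v'\in\mc V$. For $i>\sigma$, define $\Phi_{v,i}(\tau,x)\triangleq g_i(\tau)$. Let $\mc A$ be the span of all the $g_i$. Choose $T_0\subseteq T$ of size $\nu$ such that restriction to $T_0$ is injective on $\mc A$.

\textbf{Messages:}
The \emph{weight} of $\bi\in[1:\nu]^s$ is the number of its entries that are at most $\sigma$. Call $\bi$ \emph{heavy} if its weight is at least $s/3$. Let $\ell$ be the number of heavy vectors and let $\ell^+=\nu^s$. A uniform $\bi$ has expected weight at least $2s/5$. By Hoeffding's inequality, $\ell\ge(1-\epsilon/2)\ell^+$, so $\ell^+\le(1+\epsilon)\ell$. We index the symbols $W_{k,\bi}$ of each message by the heavy vectors.

Identify $\mc V$ with the field of size $Q$ by any bijection, and take a Reed--Solomon code of length $s$ and dimension $s/3$ over this field. Assign distinct codewords $(v^{k,1},\dots,v^{k,s})\in\mc V^s$ to the $K$ messages. Any two of them agree in fewer than $s/3$ entries.

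\textbf{Encoding:}
The positions are the tuples $(\tau^r,x^r)_{r=1}^s\in(T_0\times\mc X)^s$. The symbol at such a position is
\begin{equation}\label{eq:encode}
\sum_{k'=1}^K\ \sum_{\bi\text{ heavy}}W_{k',\bi}\prod_{r=1}^s\Phi_{v^{k',r},\,i_r}(\tau^r,x^r).
\end{equation}
For message $k$, each $(z^1,\dots,z^s)\in\mc X^s$ defines the group
\[
\big\{(\tau^r,\;z^r+v^{k,r}\tau^r)_{r=1}^s:\ \tau^1,\dots,\tau^s\in T_0\big\}.
\]
These groups have size $\ell^+$ and partition the positions.

\textbf{Decoding:}
Substitute $x^r=z^r+v^{k,r}\tau^r$ in \eqref{eq:encode}. By \eqref{eq:base}, the resulting function of $(\tau^1,\dots,\tau^s)$ lies in $\mc A^{\otimes s}$. The group gives its values on $T_0^s$. These values determine its coefficients in the basis $g_\bi=g_{i_1}\otimes\dots\otimes g_{i_s}$.

In a term of \eqref{eq:encode} with $k'\ne k$, factor $r$ lies in $\mc N$ whenever $v^{k',r}\ne v^{k,r}$. Such a term involves only basis elements of weight less than $s/3$. The term with indices $k$ and $\bi$ contributes $W_{k,\bi}$ times the sum of $g_\bi$ and a known combination of basis elements of smaller weight. Hence, for heavy $\bi$, the coefficient of $g_\bi$ is $W_{k,\bi}$ plus a known combination of symbols of $W_k$ of larger weight. Solving in order of decreasing weight recovers $W_k$ linearly.

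\textbf{Parameters:}
We have $4^a/2\le\nu\le2^{84a}$ and $s\ge3$. So, for large $K$,
\[
\log^2K\le\ell\le2^{84as},\qquad N=\nu^sQ^{112s}\le2^{196as}K^{336}.
\]
Since $2^a\le2\log K$, the theorem follows.
\end{proof}

\subsection{Aligning the Interference}

\begin{lemma}\label{lem:base}
There are integers $\nu\ge4^a/2$ and $\sigma\in[2\nu/5,\nu]$, linearly independent $g_1,\dots,g_\nu\in\F^T$, and functions $\Phi_{v,i}$ for $v\in\mc V$ and $i\le\sigma$, that satisfy \eqref{eq:base} with $\mc N=\operatorname{span}\{g_i:i>\sigma\}$.
\end{lemma}

\begin{proof}
Let $d=4^a-1$. Call $\alpha\in\F$ \emph{admissible} if it is not a root of any nonzero member of $P_a$. An admissible $\alpha$ and any $\beta\in\F^{28}$ define a \emph{projection}
\[
\lambda(\tau)=\sum_{c=1}^{28}\beta_c\,\tau_c(\alpha),\qquad\tau\in\F_2[X]^{28}.
\]
It is additive, and $\lambda(y\tau)=y(\alpha)\lambda(\tau)$ for every $y\in\F_2[X]$.

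For $\tau\in T$, let $\xi_{c,j}\in\F_2$ be the coefficient of $X^j$ in $\tau_c$, where $0\le j<3a$. Every function in $\F^T$ is a unique multilinear polynomial in these $h$ variables. Let $\mc F_D$ be the space of functions of degree at most $D$. Taking top-degree parts identifies $\mc F_D/\mc F_{D-1}$ with the degree-$D$ part $\Lambda_D$ of the graded algebra
\[
\Lambda\triangleq\F[\xi_{c,j}]\big/\big(\xi_{c,j}^2\big),
\]
and this identification respects products. We have $\dim\Lambda_D=\binom hD$. Since the characteristic is two, every linear form has square zero in $\Lambda$.

As a function on $T$, each power $\lambda^{2^b}$ is additive, so it is a linear form in the $\xi_{c,j}$. An exponent $j<d$ has at most $2a-1$ ones in its binary expansion. Therefore
\begin{equation}\label{eq:degree}
\lambda^j\in\mc F_{2a-1}\qquad(0\le j<d).
\end{equation}
On the other hand, $\lambda^d\in\mc F_{2a}$, and its image in $\Lambda_{2a}$ is
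\begin{equation}\label{eq:gamma}
\Gamma(\alpha,\beta)=\prod_{b=0}^{2a-1}\Big(\sum_{c=1}^{28}\beta_c^{2^b}\sum_{j<3a}\alpha^{j2^b}\xi_{c,j}\Big).
\end{equation}
Let $\mc I$ be the homogeneous ideal of $\Lambda$ generated by the elements $\Gamma(\alpha,\beta)$ with $\alpha$ admissible. Lemma~\ref{lem:ideal}, stated after this proof, gives a degree $D\le h/3$ with
\[
\sigma\triangleq\dim\mc I_D\ge\frac23\binom hD .
\]
In particular $D\ge2a$. The space $\mc I_D$ is spanned by products of generators with monomials of degree $D-2a$. We can thus choose such monomials $\mu_i$ and projections $\lambda_i$, for $i\le\sigma$, so that the functions
\[
g_i\triangleq\mu_i\lambda_i^d
\]
are linearly independent modulo $\mc N\triangleq\mc F_{D-1}$. Let $g_{\sigma+1},\dots,g_\nu$ be a basis of $\mc N$.

For $1\le j\le h/3$ we have $\binom h{j-1}\le\frac12\binom hj$. Hence $\dim\mc N\le\binom hD$, which gives $\sigma\ge2\nu/5$. Also $\nu\ge\dim\mc F_{2a-1}\ge2^{2a-1}$.

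Let $\alpha_i$ be the evaluation point of $\lambda_i$, and let $d_0=d-m(2^a-1)\ge0$. Define
\[
\Phi_{v,i}(\tau,x)=\mu_i(\tau)\lambda_i(\tau)^{d_0}\prod_{j=1}^m\prod_{\substack{y\in P_a\\ y\ne v_j}}\frac{\lambda_i(x_j-y\tau)}{v_j(\alpha_i)-y(\alpha_i)} .
\]
The denominators are nonzero because $\alpha_i$ is admissible. At $x=z+v'\tau$, a numerator equals
\[
\lambda_i(z_j)+\big(v'_j(\alpha_i)-y(\alpha_i)\big)\lambda_i(\tau).
\]
So $\Phi_{v,i}(\tau,z+v'\tau)$ is $\mu_i(\tau)$ times a polynomial of degree at most $d$ in $\lambda_i(\tau)$. If $v'=v$, its coefficient of degree $d$ is one. If $v'_j\ne v_j$ for some $j$, this coefficient is zero, because of the factor with $y=v'_j$. By \eqref{eq:degree}, all terms $\mu_i\lambda_i^j$ with $j<d$ lie in $\mc N$. This proves \eqref{eq:base}.
\end{proof}

\subsection{The Rank of the Wanted Terms}

\begin{lemma}\label{lem:ideal}
There is $D\le h/3$ with $\dim\mc I_D\ge\frac23\binom hD$.
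\end{lemma}

\begin{proof}
We filter $\Lambda/\mc I$ according to the runs of a random search. We then show that only the unsuccessful runs contribute to its dimension.

\textbf{Step 1: Elements of the ideal.}
Regard \eqref{eq:gamma} as a polynomial in $(\alpha,\beta)$ with coefficients in $\Lambda_{2a}$. Its degree is less than $3ad$ in $\alpha$ and at most $d$ in each $\beta_c$. There are at least $64^a-a2^a>3ad$ admissible values of $\alpha$, and $|\F|>d$. By interpolation, every coefficient of this polynomial lies in $\mc I$.

The monomial $\prod_b\beta_{c_b}^{2^b}$ determines the sequence $(c_0,\dots,c_{2a-1})$ through the binary expansions of its exponents. So, for every such sequence, all coefficients of
\begin{equation}\label{eq:colored}
\prod_{b=0}^{2a-1}\ \sum_{j<3a}X^{j2^b}\xi_{c_b,j}
\end{equation}
lie in $\mc I$. Let $\zeta$ generate $\F^*$, and for $t\ge0$ define the linear forms
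\[
\psi_{b,t,c}\triangleq\sum_{t\le j<3a}\binom jt\zeta^{2^b(j-t)}\xi_{c,j}.
\]
Substitute $X=\zeta+\theta$ in \eqref{eq:colored}. Since $X^{2^b}=\zeta^{2^b}+\theta^{2^b}$, factor $b$ becomes $\sum_t\psi_{b,t,c_b}\theta^{t2^b}$. Taking the coefficient of $\theta^w$ gives
\begin{equation}\label{eq:relation}
\sum_{t':\ \sum_b2^bt'_b=w}\ \prod_{b=0}^{2a-1}\psi_{b,t'_b,c_b}\in\mc I
\end{equation}
for every $w\ge0$ and every sequence $(c_b)$.

The form $\psi_{b,t,c}$ is the $t$-th Hasse derivative of $\tau_c$ at $\zeta^{2^b}$, and these $2a$ points are distinct. Hermite interpolation, applied to each $c$ separately, gives the following fact.
\begin{itemize}
\item[(H)] If $\sum_bn_b\le3a$, then the forms $\psi_{b,t,c}$ with $t<n_b$ and $c\in[1:28]$ are linearly independent.
\end{itemize}

\textbf{Step 2: The search.}
\emph{Row} $b$ is the list of the forms $\psi_{b,t,c}$, ordered first by $t$ and then by $c$. Forms in a row are read in this order, each at most once. When a form is read, it is \emph{marked} with probability $1/3$, independently of the past.

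A \emph{trial} at level $j\in[1:a]$ reads the next seven forms of row $2a-2j+1$, and then the next seven forms of row $2a-2j$. It \emph{passes} if both batches contain a marked form, and it \emph{fails} otherwise. We run $\textsc{Search}(1)$ from Algorithm~\ref{alg:search}. We \emph{abort} the whole search if it is about to start trial number $2a+1$.

\begin{algorithm}[H]
\caption{$\textsc{Search}(j)$, used only in the analysis}
\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{if} $j=a+1$ \textbf{then return} success
\For{two rounds, or indefinitely if $j=1$}
\State Make a trial at level $j$
\If{the trial passes}
\State Call $\textsc{Search}(j+1)$
\State \textbf{if} this call succeeds \textbf{then return} success
\EndIf
\EndFor
\State \textbf{return} failure
\end{algorithmic}
\end{algorithm}

A \emph{run} is the complete sequence of marking outcomes. It either succeeds or aborts, and it reads at most $28a$ forms. If it reads $f_b$ forms from row $b$, then $\sum_b\lceil f_b/28\rceil\le a+2a$. By (H), the forms read in any one run are linearly independent.

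Order the runs lexicographically, with marked before unmarked. Let $\pi_R\in\Lambda$ be the product of the marked forms of run $R$, and let
\[
\mc J_R\triangleq\mc I+\big(\pi_{R'}:R'\text{ precedes }R\big).
\]
These ideals have the following property.
\begin{itemize}
\item[(U)] If $\phi$ is read and left unmarked in $R$, then the product of $\phi$ and all the marked forms read before it lies in $\mc J_R$.
\end{itemize}
Indeed, this product is $\pi_{R'}$ for the run $R'$ that follows $R$ up to $\phi$, marks $\phi$, and marks nothing afterwards.

\textbf{Step 3: The search rarely aborts.}
At an abort, each of the $2a$ trials is of one of three kinds. It has failed, or it is \emph{pending} (its recursive call is still running), or it is \emph{abandoned} (its recursive call returned failure). At most $a-1$ trials are pending.

The recursive call of an abandoned trial made exactly two trials at the next level, and each of them failed or was abandoned. If $x$ trials are abandoned and $y$ have failed, it follows that $2x\le x+y$. Hence $2a\le a-1+2y$, and so $y>a/2$.

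Trials fail independently, each with probability at most $2(2/3)^7<1/8$. By Hoeffding's inequality,
\begin{equation}\label{eq:abort}
\Pr{\text{abort}}\le\exp\Big(-\frac{2(a/4)^2}{2a}\Big)=\exp(-a/16)<\frac16 .
\end{equation}

\textbf{Step 4: If $R$ succeeds, then $\pi_R\in\mc J_R$.}
When $\textsc{Search}(a+1)$ is called, one trial is pending at each level. For each row $b$, choose a marked form $\psi_b^*=\psi_{b,t_b,c_b}$ read by the corresponding pending trial. The chosen forms were read in the order $b=2a-1,\dots,0$. Let $\mu$ be the product of all the other marked forms.

Multiply \eqref{eq:relation} by $\mu$, with these $c_b$ and with $w=\sum_b2^bt_b$. The term $t'=t$ becomes $\pi_R$. It therefore suffices to show that every other term
\begin{equation}\label{eq:term}
\mu\prod_b\psi_{b,t'_b,c_b}
\end{equation}
lies in $\mc J_R$.

Fix such a $t'$, and let $b$ be the largest index with $t'_b\ne t_b$. We claim that, for some $b'\le b$, the factor $\phi=\psi_{b',t'_{b'},c_{b'}}$ was read before $\psi_b^*$. If $t'_b<t_b$, we can take $b'=b$. So suppose that $t'_b>t_b$ and that the claim is false.

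Everything read after $\psi_b^*$ is read by the same trial or inside its recursive call. That call makes at most $2^i$ trials at the level that is $i$ levels deeper. A row $b'<b$ is at most $\lceil(b-b')/2\rceil$ levels deeper than row $b$. So at most $7\cdot2^{\lceil(b-b')/2\rceil}$ forms of row $b'$ are read after $\psi_b^*$.

If $t'_{b'}<t_{b'}$, then by our supposition these forms include the whole stretch of row $b'$ from $\psi_{b',t'_{b'},c_{b'}}$ to $\psi^*_{b'}$. The ends of this stretch are $28(t_{b'}-t'_{b'})$ places apart. Thus, for every $b'<b$,
\[
t_{b'}-t'_{b'}\le\tfrac14\,2^{\lceil(b-b')/2\rceil}.
\]
Since $t$ and $t'$ have the same weighted sum $w$, we obtain
\begin{align*}
2^b\le2^b(t'_b-t_b)&=\sum_{b'<b}2^{b'}(t_{b'}-t'_{b'})\\
&\le\frac{2^b}4\sum_{i\ge1}2^{-\lfloor i/2\rfloor}=\frac34\,2^b .
\end{align*}
This contradiction proves the claim.

The factor $\phi$ is not a chosen form, because the chosen forms read before $\psi_b^*$ belong to rows with index larger than $b$. If $\phi$ is marked, it is therefore also a factor of $\mu$, and \eqref{eq:term} vanishes since $\phi^2=0$. Suppose that $\phi$ is unmarked. Every marked form read before $\phi$ is either a factor of $\mu$ or equals $\psi^*_{b''}$ for some $b''>b$, where $t'_{b''}=t_{b''}$. So \eqref{eq:term} is a multiple of the product in (U), and it lies in $\mc J_R$.

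\textbf{Step 5: Counting dimensions.}
The last run marks nothing, so its product is $1$. The ideals $\mc J_R$ thus form a chain from $\mc I$ up to $\Lambda$, whose successive quotients are the graded modules
\[
\mc Q_R\triangleq\big(\mc J_R+(\pi_R)\big)/\mc J_R .
\]
By Step 4, $\mc Q_R=0$ for every successful run.

Suppose that $R$ reads $f$ forms and marks $r$ of them. The module $\mc Q_R$ is generated by $\pi_R$, which has degree $r$. Each marked form annihilates it, since linear forms have square zero. Each unmarked form annihilates it by (U). The quotient of $\Lambda$ by these $f$ independent forms is generated by $h-f$ linear forms of square zero. Therefore $\dim(\mc Q_R)_D\le\binom{h-f}{D-r}$, and the binomial theorem gives
\[
\sum_D\dim(\mc Q_R)_D\,\frac{2^{h-D}}{3^h}\le\Big(\frac13\Big)^r\Big(\frac23\Big)^{f-r}=\Pr{R}.
\]
Summing over the aborted runs and using \eqref{eq:abort}, we get
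\[
\sum_D\binom hD\frac{2^{h-D}}{3^h}\cdot\frac{\dim(\Lambda/\mc I)_D}{\binom hD}<\frac16 .
\]
The left side is the mean of the last fraction when $D$ is binomial with parameters $h$ and $1/3$. The mean $h/3=28a$ of this distribution is an integer, so it is also a median. Hence some $D\le h/3$ has $\dim(\Lambda/\mc I)_D\le\frac13\binom hD$, as required.
\end{proof}

\subsection{Decoding from Corrupted Symbols}

The small overhead survives when some of the stored symbols are wrong.

\begin{cor}\label{cor:errors}
Fix $\epsilon\in(0,1/2)$. For large $K$, there is a linear code over a field of size $\polylog K$ that maps $K$ blocks of $\ell'=\polylog K$ symbols to at most $K^{337}$ symbols, with the following property. If at most a fraction $\epsilon/30$ of a codeword is changed arbitrarily, then any one block can be recovered with probability at least $2/3$ by reading at most $(1+\epsilon)\ell'$ symbols.
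\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:code} with $\eta=\epsilon/10$ in place of $\epsilon$. The code has at most $KN$ linear decoders $\F^{\ell^+}\to\F^\ell$, one for each message and group. Let $\mc B$ be the set of images, under these decoders, of all vectors of Hamming weight at most $2\eta\ell^+$. Since $\ell\ge\log^2K$ and $|\F|\to\infty$, for large $K$ we have
\[
|\mc B|\le KN\,2^{\ell^+}|\F|^{2\eta\ell^+}<|\F|^{3\eta\ell}.
\]
With positive probability, the kernel of a random matrix with $\lceil3\eta\ell\rceil$ rows contains no nonzero member of $\mc B$. Restrict every message to such a kernel. Its dimension $\ell'$ is at least $(1-4\eta)\ell$, so $\ell^+\le(1+\epsilon)\ell'$.

To recover a block, read a uniformly random group. By Markov's inequality, it contains at most $\eta\ell^+$ errors with probability at least $2/3$. Two values of the block that are both consistent with so few errors differ by a member of $\mc B$. They must therefore be equal.
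\end{proof}

\section{Discussions and Concluding Remarks}\label{sec:conclusion}

We have shown that, for $K\le Mn^{1/337}$ and uniformly random origins, almost perfect load balancing with polylogarithmic fan-out needs neither a popularity forecast nor load queries. Table~\ref{tab:summary} compares the scheme with the baselines.

\begin{table*}
\centering
\caption{Scaling for $K=\lfloor Mn^\delta\rfloor$, with fixed $\epsilon>0$ and $0<\delta\le1/337$. When the profile is unknown, $L$ refers to the worst profile.}
\label{tab:summary}
\begin{tabular}{|l|c|c|c|}
\hline
Placement & Profile known & $L$ & Fan-out\\
\hline
Coding within files, on the topologies of \cite{Source} & yes & $O(1)$ & $\Theta(\log n)$\\
\hline
Any file-wise placement (Corollary~\ref{cor:optimal}) & no & at least $n^{\delta-o(1)}$ & $\polylog n$\\
\hline
Striping of every file & no & $1+o(1)$ & $\Theta(n^\delta)$\\
\hline
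Reed--Muller code with the usual decoder \cite{IKOS,Yekhanin} & no & $\polylog n$ & $\polylog n$\\
\hline
Balanced code (Theorem~\ref{thm:load}) & no & $1+\epsilon$ & $\polylog n$\\
\hline
\end{tabular}
\end{table*}

The code of Theorem~\ref{thm:code} is explicit. For fixed $\epsilon$, the functions $g_i$ and the set $T_0$ are found by Gaussian elimination on matrices of size $\polylog K$. Encoding takes polynomially many field operations in $K$, and decoding from a group takes $\polylog K$. We make no efficiency claim for the decoder of Corollary~\ref{cor:errors}. The constants are far too large for networks of practical size, so we report no simulations.

Two questions remain open. The first is whether the length can be reduced to $K^{1+\eta}$, for every fixed $\eta>0$, while keeping polylogarithmic groups and constant overhead. This would give constant load for every $\delta<1$. It would also nearly close the gap on grids, where our cost bound is $O(n^{337\delta/2})$ and the lower bound of Theorem~\ref{thm:lower} is $\Omega(n^{\delta/2})$. The second question is whether the fan-out can be reduced to the $O(\log n)$ that suffices when the popularity profile is known.

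\end{document}
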